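# The Complexity of Clustering Time Series by Cross-Predictability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The existing guarantee for clustering by cross-predictability assumes that some partition loses no predictive power. We drop this assumption and ask for the partition of $d$ stationary series into $k$ nonempty clusters whose within-cluster linear forecasts have the least excess squared error. Given the second moments, an optimal partition can be found in time $d^{O(k\kappa)}$, where $\kappa$ is at most the condition number of the covariance of the lagged values. For $1\le\alpha\le\kappa$, an $\alpha$-approximation takes time $d^{O(k\kappa/\alpha)}$. Under the Exponential Time Hypothesis (ETH), once $\kappa/\alpha$ exceeds an absolute constant, the first exponent is optimal up to a constant factor and the second up to a power $1-o(1)$.

A second algorithm needs no bound on the condition number. In time $d^{O(k^2e^{2B})}$ it does at least as well as every partition in which the lags of each cluster have Gaussian mutual information at most $B/2$ with the rest. Under ETH, the exponent must grow exponentially in $B$. The proof extends Karger's bound on near-minimum cuts from graphs to Gaussian mutual information.

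For well-conditioned Gaussian series with bounded spectra and sparse coefficients bounded away from zero, $O(\log d)$ observations give a near-optimal partition for $\ell_1$-bounded forecasts. Finally, for three standard measures, a minimum information bipartition of a well-conditioned Gaussian autoregression lies in a list computable in polynomial time, while the general problem is NP-hard to approximate within $2^d$.

## 1 INTRODUCTION

Buildings, markets and brains produce large collections of time series. A common first step is to divide them into groups that can be modeled separately. Hong, Gu and Whitehouse [15] proposed to do this by *cross-predictability*: two series belong together if the past of one helps to forecast the other. They estimate the transition matrix of a vector autoregression (VAR) and cluster the graph of its entries.

Their theory assumes that the transition matrix is exactly block diagonal. However, they intend the method for arbitrary data, and they note that the assumption may fail for their own sensors. When it fails, every partition loses some predictive power, and the goal is to lose the least. This is no longer a graph cut problem. The cost of separating a series from one of its predictors depends on which correlated substitutes stay in its cluster.

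In this paper, we determine the complexity of this problem for linear forecasts, with no constraint on cluster sizes. For a fixed number of clusters it is solvable exactly in polynomial time in two regimes:

1. the covariance of the lagged values has bounded condition number;
2. the covariance is arbitrarily ill conditioned, but the optimal clusters have bounded Gaussian mutual information with one another.

Neither algorithm needs block structure, sparsity or an autoregressive model. Under ETH, their exponents have essentially the best possible dependence on the condition number and on the mutual information. We also give a guarantee from $O(\log d)$ observations under sparsity assumptions, and apply our results to the minimum information partition problem [14, 19]. The paper is theoretical and reports no experiments.

**Notations** A $k$-partition $\mathcal P$ divides $[d]=\{1,\dots,d\}$ into $k$ nonempty clusters, where $2\le k\le d$. A subscript $S\subseteq[d]$ selects all coordinates that belong to the series in $S$. We write $\preceq$ for the positive semidefinite order, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Inputs are rational, and running times omit a fixed polynomial in their bit length. ETH states that 3-SAT on $n$ variables needs time $2^{\Omega(n)}$.

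## 2 RELATED WORK

**Clustering under a Planted Model** The estimator in [15] builds on the Dantzig selector for VAR models of Han, Lu and Liu [13]. Later guarantees cover transition matrices drawn from stochastic block models [11, 20] and forecasting with planted clusters [23]. Ryabko [26] finds exactly independent groups of stationary series. Our guarantees instead compare the output with the best partition of the given input.

**Minimum Information Partition** Hidaka and Oizumi [14] minimize mutual information over bipartitions with Queyranne's algorithm for symmetric submodular functions [24]. Stochastic interaction [1] and geometric integrated information [22] are not submodular. Kitazono, Kanai and Oizumi [19] found empirically that Queyranne's algorithm still does well on them. We know of no earlier worst-case guarantee or hardness theorem for these two measures in Gaussian autoregressions.

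**Near-Minimum Cuts** A connected graph has $d^{O(\beta)}$ cuts within a factor $\beta$ of the minimum [16, 18]. Tree packings enumerate such cuts and their $k$-way analogues [17, 29, 6], and our first algorithm uses this technique. Such cuts are also determined by a few terminals on each side [3], by an uncrossing argument related to [4]. We borrow that uncrossing idea. The counting bound is false for general symmetric submodular functions, as shown by the function equal to one on every nontrivial cut. Our new step is a second-moment argument that proves a version of it for Gaussian mutual information. Our lower bounds encode choices by cutting paths, in the style of [21].

## 3 METHODOLOGY

### 3.1 The Objective

Let $(X_t)$ be a centered, weakly stationary process in $\mathbb R^d$. Fix $p\ge1$, let $U_t=(X_t,\dots,X_{t-p+1})$, and assume that $\Gamma=\operatorname{Cov}(U_t)$ is nonsingular. Let $a_i$ be the coefficient vector of the best linear forecast of $X_{t+1,i}$ from $U_t$, and let $A$ have rows $a_i$. For the VAR model

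$$X_{t+1}=AX_t+Z_t,\qquad Z_t\sim N(0,\Psi)\ \text{i.i.d.},\tag{3.1}$$

with $p=1$, the matrix $A$ is the transition matrix and $\Gamma$ is the stationary covariance $\Sigma$.

The residual of the best forecast is orthogonal to $U_t$. Restricting the forecast of series $i$ to a cluster $C$ therefore raises its mean squared error by

$$\ell_i(C)=\min_{b\ \text{supported on}\ C}(a_i-b)^\top\Gamma(a_i-b).\tag{3.2}$$

Put $\ell(C)=\sum_{i\in C}\ell_i(C)$. Given $(\Gamma,A,k)$, we seek the $k$-partition that minimizes the *lost cross-predictability*

$$L(\mathcal P)=\sum_{C\in\mathcal P}\ell(C).$$

The block diagonal model of [15] is the case in which the minimum is zero.

### 3.2 The Proposed Clustering Algorithms

Each algorithm builds a list of partitions and evaluates $L$ on it. The first uses the graph with weights

$$w_{ij}=\|(a_i)_{\{j\}}\|_2^2+\|(a_j)_{\{i\}}\|_2^2 .$$

Write $w(\mathcal P)$ for the total weight between different clusters.

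We use the Nash-Williams–Tutte theorem [28, Ch. 51] in the following form. If every cut of a graph has weight at least $c>0$, then one can compute in polynomial time a distribution on polynomially many spanning trees under which each edge $ij$ appears with probability at most $2w_{ij}/c$.

**Algorithm 1** (parameter $\beta\ge1$)

1. Start from the single part $[d]$. Repeat $k-1$ times: among all cuts of the subgraphs induced by the current parts, split along a lightest one.
2. Let $c$ be the largest weight of these splits. If $c=0$, return the resulting partition.
3. Take the partition just before a split of weight $c$, and compute the tree distribution in each part.
4. In all possible ways, choose one of the trees in each part, delete at most $2\beta(k-1)$ edges in total, and group the components into $k$ nonempty clusters.
5. Return the listed partition with the least $L$.

For a positive definite matrix $\Omega$ whose coordinates are grouped into $d$ blocks, define

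$$I_\Omega(S)=\log\det\Omega_{SS}+\log\det\Omega_{S^cS^c}-\log\det\Omega .$$

This is twice the mutual information between the two sides of an $N(0,\Omega)$ vector. It is nonnegative, symmetric and submodular, and $I_\Omega(\emptyset)=0$. The second algorithm uses $f_\tau=I_{\Omega_\tau}$, where

$$\Omega_\tau=\begin{pmatrix}\Gamma&\Gamma A^\top\\A\Gamma&A\Gamma A^\top+\tau^{-1}\mathbf I\end{pmatrix}.$$

Here block $i$ consists of the lags of series $i$ and the $i$-th added coordinate.

**Algorithm 2** (parameter $B\ge0$)

1. If the graph has at least $k$ components, group them into $k$ clusters and return. Otherwise start a list with any $k$-partition.
2. Compute bounds $0<L_{\min}\le L\le L_{\max}$ from (3.3) below. For every power of two $\tau\in[1/L_{\max},2/L_{\min}]$, do both of the following.
   - (a) Start from $[d]$. While there are fewer than $k$ parts and some set $Q$ with $f_\tau(Q)\le\log(1+\frac1{4k})$ splits a part, split that one part along $Q$. List the result if it has $k$ parts.
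   - (b) For all disjoint $K,K'$ of size at most $20ke^{2B+4}$, find a minimizer of $f_\tau(S)$ subject to $K\subseteq S\subseteq[d]\setminus K'$. List every $k$-partition made of these minimizers.
3. Return the listed partition with the least $L$.

### 3.3 Discussion

Let $\lambda_-$ be the least eigenvalue of $\Gamma$. Let $\lambda_+$ be the largest eigenvalue of any principal submatrix of $\Gamma$ indexed by the support of a row $a_i$ (take $\lambda_+=\lambda_-$ if $A=0$). Every feasible $b$ in (3.2) has $\|a_i-b\|_2\ge\|(a_i)_{C^c}\|_2$, and the truncation of $a_i$ to $C$ is feasible. Hence

$$\lambda_-\,w(\mathcal P)\le L(\mathcal P)\le\lambda_+\,w(\mathcal P).\tag{3.3}$$

Algorithm 1 uses this comparison to narrow the search. When $\Gamma$ is ill conditioned the comparison is weak, so Algorithm 2 replaces the graph by a function that accounts for substitutes. Both algorithms use only second moments. Run on nonsingular sample moments, they address least squares over all coefficient matrices with $k$ diagonal blocks, up to permutation.

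## 4 MAIN RESULTS

### 4.1 Preliminaries

**Definition 4.1 (Conditioning).** The input is *$\kappa$-conditioned* if $\lambda_+/\lambda_-\le\kappa$.

The condition number of $\Gamma$ is always a valid $\kappa$. If each row of $A$ has at most $s$ nonzero entries, so is $s\max_j\Gamma_{jj}/\lambda_-$. Sparse inputs may therefore contain a factor common to all series.

**Definition 4.2 (Dependence).** A partition is *$B$-dependent* if $I_\Gamma(C)\le B$ for each of its clusters.

Since $I_\Gamma(C)=-\sum_l\log(1-\sigma_l^2)$, where the $\sigma_l$ are the canonical correlations between the lags of $C$ and of $C^c$, this places no restriction on correlations inside a cluster.

### 4.2 Theoretical Guarantees

**Theorem 4.3.** *On a $\kappa$-conditioned input, for $1\le\alpha\le\kappa$, Algorithm 1 with $\beta=\kappa/\alpha$ runs in time $d^{O(k\kappa/\alpha)}$ and returns a $k$-partition with $L\le\alpha\min L$. Its first step alone runs in polynomial time for every $k$ and gives $L\le2\kappa\min L$.*

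**Theorem 4.4.** *On any input, Algorithm 2 runs in time $d^{O(k^2e^{2B})}$ and returns a $k$-partition whose loss is at most that of every $B$-dependent $k$-partition. In particular, it is optimal if some optimal partition is $B$-dependent.*

The lemma behind Theorem 4.4 also gives the following counting bound.

**Theorem 4.5.** *Let $\Omega$ be positive definite, with $I_\Omega(S)\ge\lambda>0$ for all nonempty proper $S\subset[d]$. Then at most $(d+1)^{8(e^{2B}-1)/\lambda}$ such sets have $I_\Omega(S)\le B$.*

For $B=\beta\lambda\le1$ this is $d^{O(\beta)}$, as for graphs, however ill conditioned $\Omega$ is.

To state the lower bounds, let $k(n)$ and $\alpha(n)$ be any computable integer functions with $2\le k(n)\le n$ and $\alpha(n)\ge1$. Put $\kappa(n)=\lceil c_0\alpha(n)n/k(n)\rceil$ for a constant $c_0$, so that $k\kappa/\alpha=\Theta(n)$. An input has *type $n$* if it asks for $k(n)$ clusters and $\Gamma$ has condition number at most $\kappa(n)$.

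**Theorem 4.6.** *There is an absolute constant $c_0$ for which the following hold, even for models (3.1) with $p=1$, $\|A\|_2\le1/2$ and at most two nonzero entries in each row of $A$. Here $g$ is any computable function.*

*(a) Let $\alpha\equiv1$. Under ETH, no algorithm minimizes $L$ on inputs of every type $n$ in time $g(n)d^{o(n)}$.*

*(b) Under ETH, for each $\varepsilon>0$, no algorithm gives an $\alpha(n)$-approximation on inputs of every type $n$ in time $g(n)d^{n^{1-\varepsilon}}$.*

*(c) For each fixed integer $\kappa\ge c_0$, with $k$ part of the input, approximation within $\kappa/c_0$ on $\kappa$-conditioned inputs is NP-hard.*

*(d) For $k=2$, minimizing $L$ is NP-hard even if every bipartition is $(2\log d+2)$-dependent. Under ETH, the guarantee of Theorem 4.4 therefore cannot be met in time $d^{e^{o(B)}}$.*

We next turn to short samples. Let $L_R$ be the loss when (3.2) has the added constraint $\|b\|_1\le R$.

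**Theorem 4.7.** *Let $(X_t)$ be stationary Gaussian and $\kappa$-conditioned. Suppose that the covariance matrix of every finite stretch of a single series has norm at most $F$, that $\|a_i\|_1\le R$ for all $i$, and that all nonzero entries of $A$ have magnitude at least $a\in(0,R]$. Let $\varepsilon,\delta\in(0,1)$. Given these parameters, $\lambda_-$, and*

$$T\ge c_1\frac{F^2(1+R)^4}{\varepsilon^2\lambda_-^2a^4}\log\frac{dp}{\delta}$$

*consecutive pairs $(U_t,X_{t+1})$, with $c_1$ an absolute constant, one can compute in time $d^{O(k\kappa)}$ a $k$-partition that satisfies $L_R\le(1+\varepsilon)\min L_R$ with probability at least $1-\delta$.*

Finally, consider a bipartition $\mathcal P$ of a stable model (3.1) with $\Psi$ nonsingular, and let $E_C=\operatorname{Cov}((AX_t)_C\mid X_{t,C})$. Up to constant factors, the two-way Granger causality [9], the stochastic interaction [1] and the geometric integrated information [22] are

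$$\Phi_{GC}=\sum_{C\in\mathcal P}\log\frac{\det(\Psi_{CC}+E_C)}{\det\Psi_{CC}},\qquad \Phi_{SI}=\log\frac{\prod_{C\in\mathcal P}\det(\Psi_{CC}+E_C)}{\det\Psi},$$

$$\Phi_G=\inf_{A'}\log\frac{\det(\Psi+(A-A')\Sigma(A-A')^\top)}{\det\Psi}.$$

The infimum is over matrices that are block diagonal for $\mathcal P$. In $\Phi_{GC}$, the matrix $E_C$ may instead condition on the entire past of $C$. The next theorem covers both versions.

**Theorem 4.8.** *Let $\Phi$ be any of these three measures.*

*(a) If $\mathbf I\preceq\Psi$ and $\Sigma\preceq\kappa\mathbf I$, a list containing a minimizer of $\Phi$ can be computed in time $d^{O(\kappa^3)}$.*

*(b) In general, finding a bipartition within a factor $2^d$ of the minimum is NP-hard. For $\Phi_{SI}$ this holds even when $\Psi$ is diagonal.*

The proofs are in the supplementary material below.

**Remark 4.9 (Graph Clustering).** When $k$ is unbounded, Theorems 4.3 and 4.6(c) show that the best polynomial-time approximation ratio is $\Theta(\kappa)$, unless P = NP. In this regime, clustering the graph of squared coefficients is optimal up to a constant factor.

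**Remark 4.10 (Exact Evaluation).** The measure $\Phi_{SI}$ and the lag-one $\Phi_{GC}$ are logarithms of efficiently computable rationals. For them, Theorem 4.8(a) gives an exact polynomial-time algorithm for fixed $\kappa$. For the other measures it reduces the problem to polynomially many evaluations.

## 5 CONCLUSIONS

For a fixed number of clusters, optimal clustering by linear cross-predictability is tractable without block structure, provided that either the covariance is well conditioned or the optimal clusters have bounded dependence. With neither assumption, it is NP-hard even to approximate (Appendix C.4). We have not treated constraints or normalizations on cluster sizes, and we do not know whether $k^2$ in Theorem 4.4 can be replaced by $k$.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 4.3

Let $w^*$ be the least weight of a $k$-partition. If $c=0$, the returned partition has zero weight, and so zero loss by (3.3). Assume $c>0$.

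**Lemma A.1.** *For any nonnegative weights with $c>0$, the list of Algorithm 1 is built in time $d^{O(\beta k)}$ and contains every $k$-partition of weight at most $\beta w^*$.*

*Proof.* Step 1 produces a $k$-partition of weight at most $(k-1)c$, so $w^*\le(k-1)c$. The partition in Step 3 has at most $k-1$ parts, and by the greedy rule every cut inside a part has weight at least $c$. Draw one tree in each part.

A partition of weight at most $\beta w^*$ cuts at most $2\beta w^*/c\le2\beta(k-1)$ edges of this forest in expectation, and hence for some choice of trees. Deleting those edges leaves at most $(2\beta+1)(k-1)$ components, each inside one cluster. So the partition is listed. There are $d^{O(k)}$ forests, $d^{O(\beta k)}$ edge sets and at most $k^{3\beta k}$ groupings. ∎

Let $\mathcal P^*$ minimize $L$. If $w(\mathcal P^*)\le\beta w^*$, it is listed. Otherwise take a partition $\mathcal P_0$ of weight $w^*$, which is listed. By (3.3),

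$$L(\mathcal P_0)\le\kappa\lambda_-w^*=\alpha\lambda_-\beta w^*\le\alpha L(\mathcal P^*).$$

Finally, greedy splitting gives weight at most $2w^*$ [27], and so loss at most $2\kappa L(\mathcal P^*)$. ∎

## B PROOFS OF THEOREMS 4.4 AND 4.5

### B.1 Cuts of Small Information Have Few Seeds

Let $f=I_\Omega$, and let $S$ be a nonempty proper subset of $[d]$. A *seed set* of $S$ is an inclusion-minimal $K\subseteq S$ such that $f(Q)>f(S)$ whenever $K\subseteq Q\subsetneq S$. One exists because $K=S$ satisfies the condition. It is nonempty because $f(\emptyset)=0$.

**Lemma B.1.** *If $K$ and $K'$ are seed sets of $S$ and $S^c$, then $S$ is the unique minimizer of $f(Q)$ subject to $K\subseteq Q\subseteq[d]\setminus K'$.*

*Proof.* For such $Q$ we have $f(Q\cap S)\ge f(S)$ and, by symmetry, $f(Q\cup S)\ge f(S)$. One of these is strict unless $Q=S$. Now use $f(Q)+f(S)\ge f(Q\cap S)+f(Q\cup S)$. ∎

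**Lemma B.2.** *If $K$ is a seed set of $S$, there are pairwise disjoint nonempty sets $P_u\subseteq S$, for $u\in K$, with*

$$\sum_{u\in K}f(P_u)\le4\big(e^{2f(S)}-1\big).$$

*Proof.* We find $2^{|K|}$ sets on which $f\le2f(S)$, and then average a quadratic form over them.

*Step 1: uncrossing.* Let $r=|K|$. By minimality, for each $u\in K$ there is a set $S_u$ with $K\setminus\{u\}\subseteq S_u\subsetneq S$ and $f(S_u)\le f(S)$. The seed property forces $u\notin S_u$.

Let $N_j$ be the set of elements lying in at least $j$ of the sets $S_u$. Repeatedly replacing two incomparable sets by their union and intersection turns the $S_u$ into the $N_j$. Hence

$$\sum_{j=1}^rf(N_j)\le\sum_{u\in K}f(S_u)\le rf(S).$$

For $j\le r-1$ we have $K\subseteq N_j\subseteq S$, so $f(N_j)\ge f(S)$. Put $N=N_{r-1}$, or $N=S$ if $r=1$. As $f(N_r)\ge0$, it follows that $f(N)\le2f(S)$.

Let $P_u=N\setminus S_u$, which contains $u$. These sets are disjoint, because an element of $N$ misses at most one $S_u$. For $W\subseteq K$ put

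$$Q_W=N\setminus\bigcup_{u\in W}P_u .$$

If $u\in K\setminus W$, then $K\subseteq Q_W\cup S_u\subseteq S$, so $f(Q_W\cup S_u)\ge f(S)\ge f(S_u)$. Since $Q_{W\cup\{u\}}=Q_W\cap S_u$, submodularity gives $f(Q_{W\cup\{u\}})\le f(Q_W)$. By induction,

$$f(Q_W)\le2f(S)\quad\text{for all }W\subseteq K.\tag{B.1}$$

*Step 2: a quadratic form.* Let $D_Q$ be the coordinate projection onto $Q$, and define

$$\Pi_Q=\Omega^{1/2}D_Q\Omega^{-1/2},\qquad\varphi(Q)=(\Pi_Q-\Pi_Q^\top)/\sqrt2 .$$

The map $\varphi$ is additive over disjoint sets. Since $\Pi_Q^2=\Pi_Q$,

$$\|\varphi(Q)\|_F^2=\operatorname{tr}(\Pi_Q\Pi_Q^\top)-\operatorname{tr}\Pi_Q=\operatorname{tr}\big(\Omega_{QQ}(\Omega^{-1})_{QQ}-\mathbf I\big).$$

By the Schur complement formula, the eigenvalues of $\Omega_{QQ}(\Omega^{-1})_{QQ}$ are $1+x_l$ with $x_l\ge0$, and $f(Q)=\sum_l\log(1+x_l)$. The last display equals $\sum_lx_l$, the classical Lawley–Hotelling trace. Therefore

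$$f(Q)\le\|\varphi(Q)\|_F^2\le e^{f(Q)}-1.\tag{B.2}$$

*Step 3: averaging.* Choose $W$ uniformly. Then $\varphi(Q_W)=\varphi(N)-\sum_u\xi_u\varphi(P_u)$ for independent fair bits $\xi_u$. A second moment is at least the variance, so (B.1) and (B.2) give

$$\tfrac14\sum_uf(P_u)\le\tfrac14\sum_u\|\varphi(P_u)\|_F^2\le\mathbb E\|\varphi(Q_W)\|_F^2\le e^{2f(S)}-1.\qquad∎$$

*Proof of Theorem 4.5.* If $f(S)\le B$, Lemma B.2 shows that seed sets of $S$ and $S^c$ have at most $r=4(e^{2B}-1)/\lambda$ elements. By Lemma B.1 the two seed sets determine $S$. There are at most $(d+1)^{2r}$ such pairs. ∎

### B.2 Proof of Theorem 4.4

The matrix $\Omega_\tau$ is the covariance of $(U,AU+\tau^{-1/2}G)$, where $U\sim N(0,\Gamma)$ and $G\sim N(0,\mathbf I)$ are independent. Let $E_S=\operatorname{Cov}((AU)_S\mid U_S)$, so that $\operatorname{tr}E_S=\ell(S)$. Taking Schur complements,

$$f_\tau(S)=I_\Gamma(S)+\log\det(\mathbf I+\tau E_S)+\log\det(\mathbf I+\tau E_{S^c}).$$

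Consequently

$$\log(1+\tau\ell(S))\le f_\tau(S)\le I_\Gamma(S)+\tau\big(\ell(S)+\ell(S^c)\big).\tag{B.3}$$

If Step 1 returns, the loss is zero. Otherwise every $k$-partition has positive loss. Fix a $B$-dependent $k$-partition $\mathcal P^*$ with loss $L^*$, and consider the round with $1\le\tau L^*<2$. Write $f=f_\tau$ and $\lambda_0=\log(1+\frac1{4k})\in[\frac1{5k},\frac1{4k}]$.

*Case 1: Step 2(a) reaches $k$ parts.* For any sets $P$ and $Q$, submodularity and symmetry give

$$f(P\cap Q)+f(P\cup Q)\le f(P)+f(Q),\qquad f(P\setminus Q)\le f(P\cup Q)+f(Q).$$

The second inequality comes from the pair $P\cup Q$ and $Q^c$. Adding them shows that each split raises the sum of $f$ over the parts by at most $2\lambda_0$. The final partition $\mathcal P$ thus has $\sum_Cf(C)<1/2$. By (B.3),

$$\tau L(\mathcal P)\le\sum_C(e^{f(C)}-1)\le e^{1/2}-1<\tau L^* .$$

*Case 2: it stops earlier.* Every set with $f\le\lambda_0$ is then a union of final parts, of which there are at most $k-1$. So among pairwise disjoint nonempty sets, at most $k-1$ have $f\le\lambda_0$.

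Let $C\in\mathcal P^*$. Enlarging a cluster cannot increase any $\ell_i$, so $\ell(C)+\ell(C^c)\le L^*$. By (B.3), $f(C)\le B+2$. Lemma B.2 now bounds the size of a seed set of $C$ or of $C^c$ by

$$k-1+4(e^{2B+4}-1)/\lambda_0\le20ke^{2B+4}.$$

By Lemma B.1, Step 2(b) finds every cluster of $\mathcal P^*$, and so lists $\mathcal P^*$.

*Running time.* There are polynomially many values of $\tau$. Step 2(a) minimizes $f$ over the sets that separate two given elements of a part. Step 2(b) makes $d^{O(ke^{2B})}$ minimizations and examines $k$-tuples of the results. A submodular function can be minimized to additive error $\epsilon$ in time polynomial in $\log(1/\epsilon)$, by applying the ellipsoid method to its Lovász extension [10]. Each $e^{f(S)}$ is a rational of polynomial bit length, so polynomially many bits of accuracy give an exact minimizer. ∎

## C PROOF OF THEOREM 4.6

We use the following known results.

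- **Clique** [5]. Under ETH, no algorithm decides in time $g(n)N^{o(n)}$ whether an $N$-vertex graph has an $n$-clique.
- **Gap constraint satisfaction.** There are constants $\eta>0$ and $\Delta$ with the following property. Consider $n$ variables over $[N]$, each in at most $\Delta$ binary constraints. Distinguishing satisfiable instances from those in which every assignment violates at least $\eta n$ constraints is NP-hard [7]. Under ETH, it cannot be done in time $g(n)N^{n^{1-\varepsilon}}$ for any $\varepsilon>0$ [12, 2]. The degree bound comes from the expander replacement in [7].
- **Max-Cut** is NP-hard on unweighted graphs [8].

### C.1 Demand Systems

A *demand system* consists of nodes, links and demands. A link $(v,h,r)$ has a sender node $v$, a helper node $h$ and a rational correlation $r\in[0,\rho]$, where $\rho\in(0,1)$ is rational. A demand consists of a node $u$, a link and a rational weight $\omega>0$. Under a partition of the nodes it costs

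- $0$ if the cluster of $u$ contains $v$;
- $\omega(1-r^2)$ if that cluster contains $h$ but not $v$;
- $\omega$ if it contains neither, in which case the demand is *violated*.

**Lemma C.1.** *From a demand system with at least $k$ nodes, one can build in polynomial time a model (3.1) with $A=\varepsilon A_0$, in which each node is a group of series. For every rational $\varepsilon>0$ with $\varepsilon\|A_0\|_F\le\rho/2$:*

- *each row of $A$ has at most two nonzero entries, $\|A\|_2\le1/2$, and $(1-\rho)\mathbf I\preceq\Sigma\preceq(1+\rho)\mathbf I$;*
- *a partition that keeps the groups intact has $L$ equal to $\varepsilon^2$ times its cost, and any other partition has $L$ larger than $\varepsilon^2$ times the total weight.*

*In particular, $\min L$ is $\varepsilon^2$ times the least cost of a $k$-partition of the nodes.*

*Proof.* Give each node $u$ a series $H_u$. For each link $(v,h,r)$, put a series $Y$ in group $v$ and a series $Y'$ in group $h$. These *source* series have unit variance and are independent over time. They are mutually independent, except that $Y_t$ and $Y'_t$ have correlation $r$.

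Write each weight as a sum of rational squares. This can be done efficiently, because $x/y=xy/y^2$ and each power of two in the binary expansion of $xy$ is a sum of at most two squares. Choose an integer $G$ such that $(1-\rho)G^2$ exceeds the total weight. Add *receiver* series with independent $N(0,1)$ noise as follows.

- For each square $c^2$ in the weight of a demand of $u$, add to group $u$ a receiver with conditional mean $\varepsilon(cY_t+GH_{u,t})$, where $Y$ is the sender's series of the demanded link.
- For each link series $Y$ in group $u$, of either kind, add to group $u$ a receiver with conditional mean $\varepsilon G(Y_t+H_{u,t})$.

Then $A^2=0$ and $\Sigma=\Psi+A\Psi A^\top$. The second term is supported on the receivers and has trace at most $2\|A\|_F^2\le\rho/2$. This proves the first claim.

At time $t$ the sources are independent of the receivers. So the variance of $Y_t$ given $X_{t,C}$ is $0$, $1-r^2$ or $1$ in the three cases above, which gives the loss when groups are intact. Each group is connected by coefficients $\varepsilon G$, so splitting one costs at least $(1-\rho)\varepsilon^2G^2$ by (3.3). ∎

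In C.2–C.4, take $\rho=(\kappa-1)/(\kappa+1)$. Then $\Sigma$ has condition number at most $\kappa$, and $\theta:=1-\rho^2\le4/\kappa$.

### C.2 Bundles of Paths

Take nodes $t_0,\dots,t_{k-1}$. For $j\ge1$, *bundle $j$* is a nonempty collection of paths from $t_0$ to $t_j$. All paths have disjoint interiors. On a path $x$ with nodes $x_0,\dots,x_N$, edge $a$ joins $x_{a-1}$ and $x_a$.

A *left demand with helper $h$* on this edge is a demand of $x_{a-1}$ for a new link $(x_a,h,\rho)$. A *right demand* is a demand of $x_a$ for a new link $(x_{a-1},h,\rho)$. Both are free unless the edge is cut. Weights are one unless stated otherwise. Every edge of bundle $j$ carries two *basic* demands: a left one with helper $t_0$ and a right one with helper $t_j$.

Fix a $k$-partition of the nodes. Call a bundle *proper* if it meets at least two clusters and has no violated basic demand. In a proper bundle, each cut edge has its left end with $t_0$ and its right end with $t_j$. So $t_0$ and $t_j$ are separated, and each path has exactly one cut edge. Call its index the *value* of the path, also written $x$. Then

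$$x_a\text{ is with }t_0\iff x>a,\qquad x_a\text{ is with }t_j\iff x\le a.\tag{C.1}$$

Conversely, every choice of values gives a $k$-partition in which all bundles are proper.

**Lemma C.2.** *If $V$ basic demands are violated, at most $V$ bundles meet only one cluster.*

*Proof.* Let bundle $j$ meet $k_j$ clusters. Every cluster meets some bundle, and the cluster of $t_0$ meets all of them. Hence $\sum_j(k_j-1)\ge k-1$, that is, $\sum_j(k_j-2)\ge0$.

A cluster that meets bundle $j$ and contains neither $t_0$ nor $t_j$ contains an end of a cut edge of that bundle. The basic demand of that end is violated. Thus $\#\{j:k_j=1\}\le\sum_j(k_j-2)_+\le V$. ∎

### C.3 Part (a)

Take a graph on $[N]$. Create $n$ paths with $N$ edges each and spread them evenly over the $k-1$ bundles, so that each bundle has at most $4n/k$ paths.

If all bundles are proper, the basic demands cost $2\theta n$. Otherwise $V\ge1$ of them are violated, and at most $2V$ bundles are improper by Lemma C.2. For $c_0\ge128$, the basic demands then cost at least

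$$V+2\theta\,(n-8Vn/k)\ge2\theta n+V/2 .\tag{C.2}$$

Now add further demands. Let $\chi(a,b)$ be $0$ if $ab$ is an edge of the graph and $1$ otherwise, with $\chi(a,N+1)=0$. For each ordered pair of distinct paths $x,y$ and all $a,b\in[N]$, put on edge $a$ of $x$ a left demand with helper $y_b$ and weight $c_{ab}=2+\chi(a,b)-\chi(a,b+1)$. When all bundles are proper, (C.1) shows that the demands for this pair cost

$$\theta\sum_bc_{xb}+(1-\theta)\sum_{b\ge y}c_{xb}=\theta\sum_bc_{xb}+(1-\theta)\big(2(N-y+1)+\chi(x,y)\big).$$

Summing over pairs gives $(1-\theta)\sum_{\text{pairs}}\chi(x,y)+\sum_{\text{paths}}\psi(x)$ for an explicit function $\psi$. To cancel $\psi$, put on edge $a$ of each path one more left demand, with correlation zero and weight $1+\max\psi-\psi(a)$. It costs its weight exactly when that edge is cut.

Scale all added weights by a common factor so that their total is below $1/2$. By (C.2), every optimal partition has all bundles proper. It therefore minimizes $\sum_{\text{pairs}}\chi(x,y)$, and this minimum is zero exactly when the graph has an $n$-clique. The input from Lemma C.1 has type $n$ and size polynomial in $n$ and $N$. Part (a) follows from the clique bound. ∎

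### C.4 Parts (b) and (c)

Take a gap constraint instance. We may assume that each constraint has a satisfying pair. Spread the variables evenly over the bundles, at most $4n/k$ in each. Build the following paths, all with basic demands.

- Each variable has two paths $x$ and $\bar x$ with $N$ edges, in its bundle. Edge $a$ of $x$ also carries a right demand with helper $\bar x_{N+1-a}$.
- Each constraint on $(x,y)$ has a path in the bundle of $x$, with one edge for each satisfying pair $(a,b)$. That edge also carries four left demands, with helpers $x_{a-1}$, $\bar x_{N-a}$, $y_{b-1}$ and $\bar y_{N-b}$.

Given a satisfying assignment, use it for the paths $x$, set $\bar x=N+1-x$, and cut each constraint path at the assigned pair. By (C.1) no demand is violated. There are at most $(2+\Delta)n$ paths and at most six demands on each edge, so the cost is at most $6(2+\Delta)n\theta$.

Conversely, suppose that a $k$-partition violates $V$ demands. By Lemma C.2, all but at most $2V$ bundles are proper and carry no violated demand. Consider a constraint whose two variables lie in such bundles, and let its path be cut at $(a,b)$. By (C.1),

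$$x\ge a\quad\text{and}\quad N+1-x\ge\bar x\ge N+1-a .$$

So $x=a$, and likewise $y=b$. The path values, extended arbitrarily to the other variables, therefore violate at most $2V\cdot(4n/k)\cdot\Delta$ constraints. In the unsatisfiable case, every partition consequently costs at least $\eta k/(8\Delta)$.

The ratio between the two cases is at least

$$\frac{\eta}{192\,\Delta(2+\Delta)}\cdot\frac{k\kappa}{n}.$$

For a large enough constant $c_0$, this exceeds $\alpha$ whenever $\kappa\ge c_0\alpha n/k$. Evaluating $L$ on an $\alpha$-approximate partition then decides the gap problem. The number of series is polynomial in $n$ and $N$, so the ETH bound gives (b). NP-hardness with $k=n$ gives (c). ∎

All weights in this construction are one, so $d$ does not depend on $\kappa$. Taking $k=2$ and $\kappa=\lceil c_02^{d+4}n\rceil$, which has polynomial bit length, shows that **approximating $L$ within $2^{d+4}$ on these instances is NP-hard.**

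### C.5 Part (d)

Take a graph with $n$ vertices and $m\ge1$ edges. The nodes are the vertices and two further nodes $s,t$. Let $\rho=1-\frac1{2n}$, so that $\theta=1-\rho^2\in[\frac1{2n},\frac1n]$, and let $r=\frac1{2m}$.

Create the two links $(s,t,\rho)$ and $(t,s,\rho)$, and let every vertex demand both with weight $m+1$. For each edge $uv$, create two links $(u,v,r)$. One is demanded by $s$ and the other by $t$, each with weight one.

A bipartition that separates $s$ from $t$ costs

$$n(m+1)\theta+m-r^2\cdot\#\{\text{cut edges}\}\le2m+1 .$$

Any other bipartition has a vertex whose cluster contains neither $s$ nor $t$, and so costs at least $2m+2$. An optimal bipartition therefore gives a maximum cut.

The function $I_\Sigma$ is additive over independent families of series. The two strong links contribute at most $2\log(2n)$, and the other links at most $-2m\log(1-r^2)\le1$. The receivers have covariance $\mathbf I+M$ with $M\succeq0$, and contribute at most $\operatorname{tr}M\le1$. Since $d\ge2n$, every set $S$ has $I_\Sigma(S)\le2\log d+2$.

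For this value of $B$, time $d^{e^{o(B)}}$ is $2^{d^{o(1)}}$. Combined with a polynomial reduction from 3-SAT, such an algorithm would contradict ETH. ∎

## D PROOF OF THEOREM 4.7

Let $\gamma_i=\Gamma a_i=\mathbb E[U_tX_{t+1,i}]$, and let $\hat\Gamma$ and $\hat\gamma_i$ be the sample moments. Put

$$\xi=\frac{\varepsilon\lambda_-a^2}{64(1+R)^2}\le F .$$

Each entry of these sample moments is $T^{-1}y^\top z$ for a Gaussian vector $(y,z)$ whose covariance has norm at most $2F$. By the Hanson–Wright inequality [25], it deviates from its mean by more than $\xi$ with probability at most $2\exp(-cT\xi^2/F^2)$, for an absolute constant $c$. A union bound shows that all entries are within $\xi$ with probability at least $1-\delta$. We work on this event.

*The list.* As in [13, 15], let $\hat a_i$ minimize $\|b\|_1$ subject to $\|\hat\Gamma b-\hat\gamma_i\|_\infty\le(1+R)\xi$. The vector $a_i$ is feasible. Hence $\|\hat a_i\|_1\le R$ and $\|\Gamma(\hat a_i-a_i)\|_\infty\le2(1+R)\xi$, and Hölder's inequality gives

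$$\lambda_-\|\hat a_i-a_i\|_2^2\le4R(1+R)\xi\le\lambda_-a^2/16 .$$

Setting entries of magnitude below $a/2$ to zero therefore recovers the support of $A$, and each remaining entry has relative error at most $1/4$. The resulting weights satisfy $\frac9{16}w\le\hat w\le\frac{25}{16}w$.

Inequality (3.3) also holds for $L_R$, because truncations of $a_i$ remain feasible. So a minimizer of $L_R$ has $\hat w$-weight within a factor $3\kappa$ of the least. Run Steps 1–4 of Algorithm 1 on $\hat w$ with $\beta=3\kappa$. Either they return a partition with $L_R=0$, or by Lemma A.1 their list contains a minimizer of $L_R$.

*The scores.* Let $\hat q_i(b)=b^\top\hat\Gamma b-2\hat\gamma_i^\top b$. If the cluster $C$ of $i$ contains the support of $a_i$, give row $i$ the score zero, which is its true loss. Otherwise give it the score

$$\min_{\|b\|_1\le R,\ b\text{ supported on }C}\hat q_i(b)-\min_{\|b\|_1\le R}\hat q_i(b).$$

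These are convex quadratic programs. On the $\ell_1$ ball, $\hat q_i$ is within $(1+R)^2\xi$ of its population version. The score therefore errs by at most $\varepsilon\lambda_-a^2/32$, while the true loss of the row is at least $\lambda_-a^2$.

The total score of every partition is thus within a factor $1\pm\varepsilon/32$ of $L_R$. The listed partition with the least score is $(1+\varepsilon)$-optimal. ∎

## E PROOF OF THEOREM 4.8

### E.1 Part (a)

Let $\mathcal P=\{S,S^c\}$. We show that each measure lies between $w(\mathcal P)/(4\kappa^2)$ and $\kappa w(\mathcal P)$ for explicit graph weights $w$. A cut of zero weight is then optimal, and otherwise Lemma A.1 with $\beta=4\kappa^3$ gives the list. Note that $\mathbf I\preceq\Psi\preceq\Sigma\preceq\kappa\mathbf I$.

*Granger causality.* The covariance of $X_{t,C^c}$, given either $X_{t,C}$ or the whole past of $C$, lies between $\mathbf I$ and $\kappa\mathbf I$. For the lower bound, condition also on all series before time $t$, which leaves a Schur complement of $\Psi$. Thus $w\le\sum_C\operatorname{tr}E_C\le\kappa w$.

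The eigenvalues of $\Psi_{CC}^{-1}E_C$ lie in $[0,\kappa]$, and their sum lies between $\operatorname{tr}E_C/\kappa$ and $\operatorname{tr}E_C$. On $[0,\kappa]$ we have $x/(2\kappa)\le\log(1+x)\le x$. Hence $w/(2\kappa^2)\le\Phi_{GC}\le\kappa w$.

*Stochastic interaction.* With the lag-one $\Phi_{GC}$, we have $\Phi_{SI}=\Phi_{GC}+I_\Psi(S)$. The canonical correlations $\sigma_l$ of the noise across the cut satisfy $1-\sigma_l^2\ge1/\kappa$, so $\sigma_l^2\le-\log(1-\sigma_l^2)\le\kappa\sigma_l^2$. They also satisfy

$$\kappa^{-2}\|\Psi_{SS^c}\|_F^2\le\sum_l\sigma_l^2\le\|\Psi_{SS^c}\|_F^2 .$$

The required bounds follow for the weights $w_{ij}+\Psi_{ij}^2$.

*Geometric integrated information.* Let $A_{\rm off}$ be the part of $A$ outside the two diagonal blocks, so that $w(\mathcal P)=\|A_{\rm off}\|_F^2$. Taking $A'=A-A_{\rm off}$ gives $\Phi_G\le\kappa w$.

For any admissible $A'$, let $D=A-A'$, and let $J$ be the diagonal sign matrix of the cut. Then $A_{\rm off}=(D-JDJ)/2$, so Weyl's inequality for singular values gives $s_{2l-1}(A_{\rm off})\le s_l(D)$. Also $\|A_{\rm off}\|_2^2\le\|A\|_2^2\le\kappa$, because $A\Sigma A^\top\preceq\Sigma$. The objective at $A'$ is therefore at least

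$$\sum_l\log\Big(1+\frac{s_l(D)^2}\kappa\Big)\ge\frac12\sum_l\log\Big(1+\frac{s_l(A_{\rm off})^2}\kappa\Big)\ge\frac{w}{4\kappa}.\qquad∎$$

### E.2 Part (b)

Use the instances at the end of C.4. Every bipartition of them has $\varepsilon^2\theta\le L\le2\|A\|_F^2\le1/2$. It suffices to produce a model on the same series in which

$$L/4\le\Phi\le3L\tag{E.1}$$

for all bipartitions, where $L$ is the loss in the original instance. A $2^d$-approximation for $\Phi$ is then a $2^{d+4}$-approximation for $L$.

*The measures $\Phi_{GC}$ and $\Phi_G$.* Keep the model. The matrix $E_C$ is supported on the receivers, whose noise is standard and independent of all other noise. It is unchanged by conditioning on earlier times, since the sources are independent over time. Hence $\log(1+L)\le\Phi_{GC}\le L$.

For $\Phi_G$, taking the optimal within-cluster forecasts as the rows of $A'$ gives $\Phi_G\le L$. For any $A'$, with $D=A-A'$, the receiver rows alone contribute at least $L$ to $\operatorname{tr}(\Psi^{-1}D\Sigma D^\top)$. So $\Phi_G\ge\log(1+L)$. Both measures satisfy (E.1).

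*The measure $\Phi_{SI}$.* We generate the source correlations by slow dynamics instead of correlated noise. Let $Y_t$ be the vector of sources and $\Psi_0$ its covariance. Keep the receiver equations, and set

$$Y_{t+1}=(\mathbf I-\zeta\Psi_0^{-1})Y_t+Z'_t,\qquad Z'_t\sim N(0,2\zeta\mathbf I),$$

where $0<\zeta\le(1-\rho)/2$. This model is stable and its noise covariance is diagonal. The sources have stationary covariance $\Psi_0(\mathbf I-\zeta\Psi_0^{-1}/2)^{-1}$.

The old and new stationary covariances are both within $O(\zeta/(1-\rho)+\varepsilon\|A_0\|_2)$ of $\operatorname{diag}(\Psi_0,\mathbf I)\succeq(1-\rho)\mathbf I$ in norm. Choose $\varepsilon$ and then $\zeta$, of polynomial bit length, so small that the two covariances are within a factor two in the order $\preceq$, and so that $2d\zeta/(1-\rho)^2\le\varepsilon^2\theta$.

By (3.2), the loss of each receiver changes by a factor of at most two. The loss of a source is at most $4\zeta^2/(1-\rho)^2$, and its noise variance is $2\zeta$. In the new model, the quantity $t=\sum_C\operatorname{tr}(\Psi_{CC}^{-1}E_C)$ therefore satisfies

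$$L/2\le t\le2L+\varepsilon^2\theta\le3L .$$

Since the noise is diagonal, $\log(1+t)\le\Phi_{SI}\le t$. This gives (E.1). ∎
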